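# Affine Improving Maps in the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial optimality in the linear ordering problem is established by improving maps. The transposition, grouping and shift maps used for this purpose are affine in the variables of the problem. We determine all affine maps from linear orders to linear orders and show that the partial solutions certified by strictly improving ones correspond exactly to the posets of dimension at most two. For maps verified over the standard linear programming relaxation, every instance has a unique strongest such partial solution, and computing it is NP-hard. For a parameter $q$ of the poset, we compute in time $n^{O(q+1)}$ one certificate that subsumes all certificates with parameter at most $q$. The order of this exponent is optimal under the Exponential Time Hypothesis.

## 1. Introduction

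The linear ordering problem asks for a cheapest linear order on a finite set, given a cost for placing any element before any other. We state it in signed variables:

**Definition 1.1.** For a finite set $A$, let $E_A$ be the space of real vectors $x=(x_{ab})_{a\neq b}$ with $x_{ab}=-x_{ba}$, and let $\bar x_{ab}=(1+x_{ab})/2$. Let $X_A\subseteq E_A$ be the set of linear orders, with $x_{ab}=1$ if $a$ precedes $b$. The *linear ordering problem* with costs $c$ is
$$\min_{x\in X_A}\varphi(x),\qquad \varphi(x)=\sum_{a\ne b}c_{ab}\,\bar x_{ab}.$$
A map $X_A\to X_B$ is *affine* if it extends to an affine function $E_A\to E_B$.

Stein & Andres (2024) fix variables of this NP-hard problem by means of maps that never increase $\varphi$. Their basic maps exchange two elements, move a subset to the front, or rotate the order until a given element is first. All three are affine. Here, we ask which other affine maps exist, what they can prove, and whether the best of them can be found efficiently.

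Our answer has four parts. Firstly, every affine map is assembled from three elementary kinds (Theorem 4.3). Secondly, the fixed sets of strictly improving affine maps, deterministic or randomized, correspond to the posets of dimension at most two (Theorem 5.5). Thirdly, one algorithm captures all certificates whose poset has a bounded parameter $q$ (Theorem 7.4). Already $q=0$ covers every recursive use of the strict grouping and shift conditions. Fourthly, the dependence of its running time on $q$ is essentially optimal (Theorem 8.1).

The conditional maps and the generalized shift of Stein & Andres are only piecewise affine, and we do not claim to subsume them. The longer proofs are in Appendix A.

## 2. Related Work

Improving maps are due to Shekhovtsov (2013). Shekhovtsov (2014) introduces their verification over a relaxation and poses the *maximum persistency* problem of finding the strongest verifiable map. For graphical models and maps acting on each variable separately, he identifies tractable and NP-hard cases. Our Algorithm 1 borrows the idea of iterative pruning from Shekhovtsov et al. (2015). The maps considered here need not act on variables separately.

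For orders, earlier work establishes individual sufficient conditions. Examples are those of Stein & Andres (2024), those of Stein et al. (2026) for preorders, and the majority rules of Milosz & Hamel (2020) and Phung & Hamel (2025). We know of no earlier maximum persistency result for linear orders. Dynamic programming over nested blocks is used for local search by Tromble & Eisner (2009).

Closest to our classification is Fiorini (2001). Using the rotations of Bolotashvili et al. (1999), he shows that the linear ordering polytope on $n\ge3$ elements has the automorphism group $\mathbb Z_2\times S_{n+1}$. Katthän (2011) studies a projection onto the next smaller linear ordering polytope. All these maps are of the first of our three kinds. Young (1978) characterizes the edges of the polytope. Our description of the face spanned by two orders, Lemma 5.2, is a polyhedral reading of a theorem of Gallai (1967).

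## 3. Preliminaries

Let $n=|A|\ge 2$. Adjacent transpositions show that $X_A$ spans $E_A$ affinely, so we identify affine maps with their unique extensions.

Let $A^+=A\cup\{\infty\}$ and $x_{\infty a}=x_{a\infty}=0$. Linear orders on $A$ correspond to cyclic orders on $A^+$. For distinct $u,v,w\in A^+$, the *triangle* $[u,v,w]$ is the function $x\mapsto x_{uv}+x_{vw}+x_{wu}$. On $X_A$, it equals $\pm1$ according to the cyclic orientation of $u,v,w$. The standard relaxation of the problem is
$$\Lambda_A=\{x\in E_A\mid t(x)\le1\text{ for all triangles }t\}.$$
Let $\mathcal T$ consist of the triangles and the constants $\pm1$. The next lemma is closely related to Lemma 2 of Fiorini (2001).

**Lemma 3.1.** *The affine functions $X_A\to\{\pm1\}$ are the elements of $\mathcal T$. Hence, every affine map $X_A\to X_B$ sends $\Lambda_A$ into $\Lambda_B$.*

**Definition 3.2.** A *mixed map* is a convex combination of affine maps $X_A\to X_A$. For $K\in\{\Lambda_A,\operatorname{conv}X_A\}$, a mixed map $\sigma$ is *strictly $K$-improving* if $\varphi(\sigma x)<\varphi(x)$ for all $x\in K$ with $\sigma x\ne x$. A *certificate* is a strictly $\Lambda_A$-improving mixed map. Its *fixed set* is $\operatorname{Fix}\sigma=\{x\in\Lambda_A\mid\sigma x=x\}$.

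Mixed maps preserve both choices of $K$. Thus, the fixed set of a certificate contains all optimal orders and all minimizers of $\varphi$ on $\Lambda_A$. Strictness matters only for ties: for $c$ outside finitely many hyperplanes, an affine map that moves a vertex of $\Lambda_A$ also changes its cost.

A *module* of $x\in E_A$ is a nonempty $M\subseteq A$ with $x_{ad}=x_{bd}$ for all $a,b\in M$ and $d\in A\setminus M$. The modules that are nested with or disjoint from every other module form the *tree* of $x$. Any partition of a module into modules defines a *quotient* vector on the parts.

**Fact 3.3** (see Ehrenfeucht et al., 1999). *The tree can be computed in polynomial time. The quotient of an inner node by its children is zero (a* parallel *node), a positive multiple of a linear order (a* series *node), or* prime*, meaning that it has at least three elements and only trivial modules. Every other module is a union of children of a parallel node or of consecutive children of a series node. A module that is partitioned into modules with a prime quotient is a node with these children.*

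For a poset $P$ on $A$, let $z_P\in E_A$ have the entry $1$ at $ab$ if $a<_Pb$, and $0$ at incomparable pairs. The tree of $P$ is that of $z_P$. The poset has *dimension at most two* if $z_P$ is the midpoint of two linear orders, which may coincide. Consider the equivalence on ordered incomparable pairs generated by $ad\sim bd$ and $da\sim db$ whenever $a<_Pb$ and $d$ is incomparable to both.

**Fact 3.4** (Gallai, 1967). *If $P$ has dimension at most two, the classes are as follows. A parallel node with children $M_i$ contributes the classes $M_i\times M_j$, $i\neq j$. A prime node with quotient $z$ contributes two mutually reverse classes, each a union of sets $M_i\times M_j$. If $w$ is the vector on the children that is $1$ on one class, $-1$ on the other and $0$ elsewhere, then $z+w$ and $z-w$ are linear orders.*

## 4. Affine Maps

In this section, we list all affine maps. We first introduce the building blocks and the operation that joins them:

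**Definition 4.1.** The following affine maps $\sigma\colon X_A\to X_B$ are *elementary*.

1. A *reading map* is given by an injection $r\colon B^+\to A^+$ and a sign $\varepsilon$, via $\sigma_{ab}=\varepsilon\,[r_\infty,r_a,r_b]$. It lists the elements $r_b$ as they occur around the cycle, starting at $r_\infty$.
2. A *switch* is given by $f,g\in\mathcal T$ and $y,y'\in X_B$, via $\sigma=\frac{f+g}2\,y+\frac{f-g}2\,y'$. Constant maps are switches.
3. A *four-point map* is given by distinct $o,a,b,d\in A^+$ and arbitrary $y_1,y_2,y_3\in X_B$, via $\sigma=h_{abd}\,y_1+h_{bda}\,y_2+h_{dab}\,y_3$, where $h_{abd}=([o,a,b]+[o,b,d])/2$.

In the last two cases, one coefficient is $\pm1$ at each order and the others vanish. So the values are indeed linear orders.

**Definition 4.2.** Let $B_1,\dots,B_k$ partition $B$. The *substitution* of maps $\sigma_i\colon X_A\to X_{B_i}$ into an *outer map* $\tau\colon X_A\to X_{\{1,\dots,k\}}$ arranges the blocks $B_i$ according to $\tau(x)$ and orders each block by $\sigma_i(x)$.

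Substitution preserves affinity. A transposition is a reading map. A grouping substitutes two reading maps into a constant. The shift to $a$ puts $a$ first and reads the remaining elements with $r_\infty=a$.

**Theorem 4.3.** *A map $X_A\to X_B$ is affine if and only if it arises from elementary maps by repeated substitution.*

*Example 1.* Four-point maps cannot be omitted. Let $y_1=1234$, $y_2=2413$ and $y_3=2134$. No set of two or three elements is consecutive in both $y_1$ and $y_2$, so the map is not a proper substitution. It takes six values, whereas a switch takes at most four and a reading map takes all 24.

## 5. Partial Optimality Conditions

### 5.1. Retractions

In this subsection, we associate a face and a family of maps with every poset $P$ of dimension at most two.

**Definition 5.1.** Let $s_P=\sum_t(1-t)$, summed over the triangles with $t(z_P)=1$. Let $F(P)=\{x\in\Lambda_A\mid s_P(x)=0\}$. This is the face of $\Lambda_A$ with $z_P$ in its relative interior.

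**Lemma 5.2.** *The points $x\in F(P)$ are obtained by choosing, independently for each inner node $N$ of $P$ with children $M_1,\dots,M_k$, a vector $x^N$ and setting $x_{ab}=x^N_{ij}$ on $M_i\times M_j$, where*

- *at a series node, $x^N$ is the quotient of $z_P$,*
- *at a prime node, $x^N=z+\theta_Nw$ with $\theta_N\in[-1,1]$,*
- *at a parallel node, $x^N\in\Lambda_{\{1,\dots,k\}}$.*

On $X_A\cap F(P)$, the problem therefore decomposes into one binary choice per prime node and one linear ordering problem per parallel node. This set is symmetric about $z_P$, and the variables constant on it are those of the comparable pairs.

**Definition 5.3.** A *retraction* onto $F(P)$ is an affine map $X_A\to X_A$ that sends $\Lambda_A$ into $F(P)$ and fixes $F(P)$ pointwise.

**Lemma 5.4.** *Retractions onto $F(P)$ exist. They are exactly the substitutions along the tree of $P$ whose outer map at each node $N$ is*

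- *at a series node, the constant quotient of $z_P$,*
- *at a prime node, $z+tw$ for a triangle $t$ that equals $\theta_N$ on $F(P)$,*
- *at a parallel node, a reading map with $\varepsilon=1$, $r_i\in M_i$ and $r_\infty\notin N$.*

### 5.2. Fixed Sets

Next, we show that these faces are all that can be certified:

**Theorem 5.5.** *Let $K\in\{\Lambda_A,\operatorname{conv}X_A\}$ and let $\sigma$ be a strictly $K$-improving mixed map. Its fixed points in $K$ form the set $K\cap F(P)$ for a poset $P$ of dimension at most two. If $K=\Lambda_A$, some convex combination of retractions onto $F(P)$ is also a certificate. Conversely, every such $F(P)$ is the fixed set of a certificate for suitable costs.*

*Proof.* The set $G$ of fixed points in $K$ is the zero set of the nonnegative affine function $\varphi-\varphi\circ\sigma$. It contains the minimizers of $\varphi$, so it is a nonempty face of $K$.

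The mixed maps form a compact convex set closed under composition. Let $\rho$ be a limit point of $\frac1m\sum_{j=1}^m\sigma^j$. Then $\sigma\rho=\rho$, so $\rho(K)\subseteq G$. Also, $\rho$ fixes $G$ pointwise and $\varphi\circ\rho\le\varphi\circ\sigma$ on $K$. Hence $\rho$ is strictly $K$-improving.

Write $\rho=\sum_i\lambda_i\rho_i$ with affine maps $\rho_i$ and $\lambda_i>0$. As $G$ is a face, $\rho_i(K)\subseteq G$. As the vertices of $G$ are extreme in $K$, each $\rho_i$ fixes them and thus fixes $G$ pointwise.

The origin is interior to $K$, so $\rho_1(0)$ is in the relative interior of $\rho_1(K)=G$. For any $y\in X_A$,
$$\rho_1(0)=\tfrac12\big(\rho_1(y)+\rho_1(-y)\big).$$
Hence $\rho_1(0)=z_P$ with $P$ of dimension at most two. The face $K\cap F(P)$ of $K$ is symmetric about $z_P$ by Lemma 5.2. It shares this relative interior point with $G$ and so equals $G$.

For the converse, choose costs with $\varphi=s_P$ and take any retraction. □

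For $n\ge3$, it follows that no strictly improving mixed map fixes exactly the orders with $x_{ab}=1$. The poset would have the single relation $a<b$, and $F(P)$ would then force $a$ and $b$ to be adjacent. A non-affine device, such as the conditioning of Stein & Andres (2024), is needed to obtain that fixed set.

## 6. Combining Partial Optimality

Call $P$ *certified* if $F(P)$ is the fixed set of a certificate.

**Proposition 6.1.** *There is a unique certified poset $P_c$ with $F(P_c)\subseteq F(P)$ for all certified $P$.*

*Proof.* The average of finitely many certificates decreases $\varphi$ at every point moved by one of them. It is therefore a certificate whose fixed set is the intersection of theirs. Apply Theorem 5.5. □

Call a prime node $N$ of $P$ *tied* if the restriction of $\varphi$ to $F(P)$ does not depend on $\theta_N$. Let $\pi\colon F(P)\to F(P)$ set $\theta_N$ to the cheaper of $\pm1$ at every untied prime node.

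**Lemma 6.2.** *If a certificate $\rho$ is a convex combination of retractions onto $F(P)$, then $\pi\rho$ is a certificate with fixed set $\pi(F(P))$.*

*Proof.* The map $\pi$ is affine and sends orders to orders, so $\pi\rho$ is a mixed map. We have $\varphi(\pi\rho x)\le\varphi(\rho x)\le\varphi(x)$. Equality holds throughout exactly if $x\in F(P)$ and $\pi x=x$. □

**Corollary 6.3.** *If the optimal order is unique, $P_c$ has no prime node, i.e., it is series-parallel.*

*Proof.* A tied node would yield a second optimal order. An untied node would yield a smaller fixed set, by Lemma 6.2. □

## 7. Efficient Algorithms

One cannot simply optimize over all affine maps, because they include the constant map to every order. In this section, we use an optimum of the relaxation to select a tractable family that contains the maps we need. Costs are rational from now on.

**Definition 7.1.** The *spread* of a poset is the largest number of non-singleton children of a parallel node, or $0$ if there is no parallel node.

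Every ordered partition of $A$ into antichains has spread $0$.

**Candidate maps.** Fix $q\ge0$. Compute a point $p$ in the relative interior of the set of minimizers of $\varphi$ on $\Lambda_A$. Let $\mathcal M$ consist of the nodes of the tree of $p$ and the unions of consecutive children of its series nodes. Then $|\mathcal M|=O(n^2)$.

For $M\in\mathcal M$, we define a set $\Sigma(M)$ of affine maps $X_A\to X_M$. For a singleton, it contains the only map. Otherwise, partition $M$ into $M_1,\dots,M_k\in\mathcal M$ with $k\ge2$, and substitute members of the $\Sigma(M_i)$ into one of these outer maps:

1. a constant, if $k=2$;
2. a reading map with $\varepsilon=1$, $r_i\in M_i$ and $r_\infty\notin M$, if at most $q$ parts are not singletons;
3. a map $z+tw$ for any triangle $t$, if $M$ is a prime node of $p$ with children $M_i$. Here, $z$ is the quotient of $p$ rounded towards zero. It must encode a prime poset of dimension at most two, and $w$ is computed from its classes as in Fact 3.4.

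Let $\Sigma=\Sigma(A)$. By Rule 2, it contains the identity.

**Lemma 7.2.** *A linear function of the coefficients of $\sigma$ can be minimized over $\Sigma$ in $n^{O(q+1)}$ arithmetic operations.*

*Proof.* The function is a sum of terms that each depend on one coordinate $\sigma_{ab}$. That coordinate is determined by the outer map at which $a$ and $b$ are separated. Each $M$ admits $n^{O(q+1)}$ choices of a partition and an outer map. Dynamic programming over $\mathcal M$, by increasing size, gives the minimum. □

**Lemma 7.3.** *For every certified $P$ of spread at most $q$, some certificate $\sigma^*\in\operatorname{conv}\Sigma$ satisfies $\operatorname{Fix}\sigma^*\subseteq F(P)$.*

**Algorithm 1.** Start with $G=\emptyset$ and repeat:

1. Choose $\sigma$ in the relative interior of
$$C_G=\{\sigma\in\operatorname{conv}\Sigma\mid \varphi\circ\sigma\le\varphi\text{ on }\Lambda_A,\ \sigma=\mathrm{id}\text{ on }G\}.$$
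2. Let $G'=\{x\in\Lambda_A\mid\varphi(\sigma x)=\varphi(x)\}$.
3. If $G'=G$, return $\sigma$. Otherwise, replace $G$ by $G'$.

**Theorem 7.4.** *Algorithm 1 returns a certificate $\sigma$ with $\operatorname{Fix}\sigma\subseteq F(P)$ for every certified $P$ of spread at most $q$. Its running time is $n^{O(q+1)}$ times a polynomial in the encoding length of $c$.*

*Proof.* The polytope $C_G$ contains the identity. The set $G'$ is a nonempty face of $\Lambda_A$ containing $G$, so there are $O(n^2)$ rounds. At termination, $\sigma$ fixes $G$ pointwise and strictly decreases $\varphi$ elsewhere. Thus, it is a certificate with fixed set $G$.

Let $\sigma^*\in\operatorname{conv}\Sigma$ be any certificate. We show by induction that $G\subseteq\operatorname{Fix}\sigma^*$. If this holds, then $\sigma^*\in C_G$. Hence $\sigma=\lambda\sigma^*+(1-\lambda)\sigma'$ for some $\sigma'\in C_G$ and $0<\lambda<1$. Neither map increases $\varphi$, so every $x\in G'$ satisfies $\varphi(\sigma^*x)=\varphi(x)$, and thus $\sigma^*x=x$. Lemma 7.3 now gives the first claim.

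For the running time, we use that separation, optimization and the computation of a relative interior point are polynomial given a separation or optimization oracle for a well-described polytope (Grötschel et al., 1988, Chapter 6). By Lemma 7.2, we can separate over $\operatorname{conv}\Sigma$. A violated constraint $\varphi(\sigma v)\le\varphi(v)$, with $v$ a vertex of $\Lambda_A$, is found by linear programming. We store $G$ by its tight triangles, and $\sigma=\mathrm{id}$ on $G$ is a system of linear equations. Each constraint has polynomial encoding length, independently of the round. □

Consider the grouping and shift conditions, (6) and (9) of Stein & Andres (2024), with strict inequalities. By their Lemmas 4.7 and 4.14, the two maps change the cost by
$$\sum_{a\in R,\,b\notin R}(c_{ab}-c_{ba})\,\bar x_{ba}\qquad\text{and}\qquad\sum_{d\ne a}\bar x_{da}\sum_{d'\ne d}(c_{d'd}-c_{dd'}).$$
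These identities are affine and so hold on $\Lambda_A$. They show that both maps are certificates for ordered partitions. Applying such a map to a block afterwards gives a certificate for a finer ordered partition. Hence $q=0$ subsumes all recursive applications of these conditions.

## 8. Hardness

Finally, we show that the restriction of the spread cannot be removed.

**Theorem 8.1.** *Computing $P_c$ is NP-hard. Under the Exponential Time Hypothesis, no algorithm returns a certificate with the guarantee of Theorem 7.4 in time $f(q)L^{o(q)}$, where $L$ is the input length and $f$ is computable.*

*Proof.* We reduce from multicolored clique: given a graph with vertex classes $D_1,\dots,D_k$, is there a clique with one vertex in each class? This problem is NP-hard and, under the hypothesis, has no $f(k)L^{o(k)}$ algorithm (see Cygan et al., 2015, Chapter 14). Add classes $D_0$ and $D_{k+1}$, each consisting of one vertex adjacent to all others.

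Let $M_i=D_i\cup\{\bot_i,\top_i\}$ and $A=\{e\}\cup\bigcup_iM_i$, with new elements $e,\bot_i,\top_i$. Let $P$ be generated by $\bot_i<d<\top_i$ for $d\in D_i$. It is series-parallel, hence of dimension at most two, and has spread $k+2$. For $i<j$, summing over the edges $dd'\in D_i\times D_j$, define
$$\varphi_{ij}(x)=\bar x_{\top_i\bot_j}+\sum_{dd'}\big(\bar x_{\top_id}+\bar x_{dd'}+\bar x_{d'\bot_j}-\bar x_{\top_i\bot_j}\big).$$
Choose costs with $\varphi=\sum_{i<j}\varphi_{ij}+n^{-5}s_P$. Each bracket is nonnegative on $\Lambda_A$ by the triangle inequalities. We note:

(a) On $\Lambda_A$, we have $\varphi_{ij}\ge0$, and $\varphi_{ij}(x)\ge\bar x_{dd'}$ for each edge $dd'\in D_i\times D_j$.

(b) If $x_{ab}=1$ for all $a<_Pb$ and $\bar x$ is constant on $M_i\times M_j$, then $\varphi_{ij}(x)$ equals this constant.

A retraction $\rho$ onto $F(P)$ uses $r_\infty=\infty$ and representatives $r_i\in M_i$ at the root. By (b),
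$$\varphi(\rho x)=\sum_{i<j}\bar x_{r_ir_j}.\tag{1}$$
If the $r_i$ form a clique, (a) gives $\varphi-\varphi\circ\rho\ge n^{-5}s_P$. Then $P$ is certified.

Conversely, suppose that some $P'\supseteq P$ is certified. Consider the orders that list $M_{k+1},\dots,M_0$ consecutively, each in any linear extension of $P$, with $e$ between two blocks or at an end. They have cost $0$, so they are optimal and lie in $F(P')$. Hence $e$ is incomparable in $P'$ to all other elements. If $a<_{P'}b$, then $x_{ae}=x_{be}$ on $F(P')$. This forces $a$ and $b$ into one block, and then $a<_Pb$. Thus $P'=P$. By Theorem 5.5, some random retraction $\rho$ onto $F(P)$ satisfies $\mathbb E\,\varphi(\rho x)\le\varphi(x)$ for all $x\in X_A$.

For $i<j$, call $ab\in M_i\times M_j$ *bad* if $a=\bot_i$, or $b=\top_j$, or $ab$ is a non-edge in $D_i\times D_j$. Given a bad pair, let $I=\{u\mid u\le_Pa\}$ and $J=\{v\mid v\ge_Pb\}$. Take a linear extension $x$ of $P$ in which all other blocks are intervals and $M_i\cup M_j$ is an interval arranged as
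$$M_j\setminus J,\quad I,\quad J,\quad M_i\setminus I.$$
The pairs of $M_i\times M_j$ with value $1$ are those in $I\times J$. They include neither an edge nor $\top_i\bot_j$, so $\varphi_{ij}(x)=0$. To all other pairs of blocks, (b) applies. With (1) and $s_P\le n^3$, we obtain
$$\Pr[r_ir_j=ab]\le\mathbb E\,\bar x_{r_ir_j}\le n^{-5}s_P(x)\le n^{-2}.$$
There are fewer than $n^2$ bad pairs, so some outcome contains none. For $1\le i\le k$, the pairs $r_0r_i$ and $r_ir_{k+1}$ then show $r_i\in D_i$, and $r_1,\dots,r_k$ is a clique.

So a clique exists if and only if $P_c\supseteq P$. Likewise, it exists if and only if the poset of a certificate as in Theorem 7.4, with $q=k+2$, contains $P$. □

## 9. Conclusion

Affine maps between linear orders are generated by reading maps, switches and four-point maps. The strictly improving ones certify exactly the posets of dimension at most two, and the spread of these posets governs the complexity of finding certificates. Our algorithm relies on the ellipsoid method, and we have not evaluated it empirically. Open directions include a combinatorial algorithm for $q=0$ and an extension to conditional maps.

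## A. Proofs

### A.1. Affine Functions

*Proof of Lemma 3.1.* Let $f\colon X_A\to\{\pm1\}$ be affine. Since $f(x)+f(-x)=2f(0)$, either $f$ is constant or $f(0)=0$. In the second case, write $f(x)=\sum_{\{a,b\}}\gamma_{ab}x_{ab}$ with $\gamma$ antisymmetric. Setting $\gamma_{a\infty}=-\gamma_{\infty a}=-\sum_b\gamma_{ab}$ makes $\gamma$ a circulation on $A^+$. This identifies linear functions with circulations, and triangles with directed 3-cycles.

If $u$ immediately precedes $v$ in the cyclic order, exchanging them changes $f$ by $-2\gamma_{uv}$. This holds also if one of them is $\infty$. Hence $\gamma_{uv}\in\{0,\pm1\}$. Two disjoint arcs of value $1$ would permit a change of $-4$. So the support of $\gamma$ has no two disjoint edges. It contains a cycle and is therefore a 3-cycle.

For the second claim, apply the first to $t\circ\sigma$ for each triangle $t$ on $B^+$. □

**Lemma A.1.** *If $f_1+f_2+f_3=f_4$ in $\mathcal T$, then two of $f_1,f_2,f_3$ cancel, or the four functions are oriented faces of a tetrahedron in $A^+$, one for each face.*

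*Proof.* If a constant occurs on the left, comparing constant terms gives a cancelling pair. Otherwise, nine arcs reduce to three, so three pairs of opposite arcs cancel. Two non-opposite triangles contain at most one such pair. If no two triangles are opposite, the three therefore meet pairwise in three distinct edges. They are then three faces of a tetrahedron, and their sum is the fourth. □

### A.2. Classification

Fix an affine $\sigma\colon X_A\to X_B$. Put $\sigma_{\infty b}=\sigma_{b\infty}=0$. For distinct $u,v,w\in B^+$, define the *label* $\langle u,v,w\rangle=\sigma_{uv}+\sigma_{vw}+\sigma_{wu}\in\mathcal T$. Then
$$\langle v,a,b\rangle+\langle v,b,d\rangle+\langle v,d,a\rangle=\langle a,b,d\rangle.\tag{2}$$
We call $\{v,a,b,d\}$ *paired* or *tetrahedral* according to the two cases of Lemma A.1. We write $S+w$ and $S-u$ for adding and removing an element.

A set $C\subseteq S\subseteq B^+$ is a *split* of $S$ if, for all $a,b\in C$, the function $\sigma_{ad}-\sigma_{bd}$ is the same for all $d\in S\setminus C$. The complement of a split is a split. If $\infty\in S\setminus C$, the condition says that $C$ is a module of the array $(\sigma_{ab})$ on $S-\infty$.

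Call $S$ *prime* if $|S|\ge4$ and no split has two or more elements on both sides. Call $w\notin S$ a *twin* of $u\in S$ if $\{u,w\}$ is a split of $S+w$. Equivalently, $\langle w,a,b\rangle=\langle u,a,b\rangle$ for all $a,b\in S-u$. If $S$ is prime and $S+w$ is not, then $w$ is a twin.

Call $S$ *embedded* if $|S|\ge4$ and $\langle u,v,w\rangle=\varepsilon[r_u,r_v,r_w]$ on $S$ for an injection $r\colon S\to A^+$ and a sign $\varepsilon$. Such a set is prime. Its embedding is unique, as $r_u$ is the common vertex of all labels involving $u$.

Given $Q\subseteq A^+$, call a label *inner* if it is a triangle with all vertices in $Q$.

**Lemma A.2.** *Let $S$ be prime and $v\in S$. Let $H_v$ be the graph on $S-v$ whose edges are the pairs $ab$ with $\langle v,a,b\rangle$ not inner. Then $H_v$ is edgeless or connected.*

*Proof.* Let $ab$ be an edge of a component $C$, and let $d$ be a vertex outside $C$. The second and third terms of (2) are inner, and the first is not. Two faces of a tetrahedron cover its vertices, so the set is paired, and the two inner terms cancel. Thus $\sigma_{ad}-\sigma_{bd}=\sigma_{av}-\sigma_{bv}$. Summing along paths shows that $C$ is a split. Hence $C=S-v$. □

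**Lemma A.3.** *Let $|S|\ge4$ and let all labels on $S$ be inner. If $S+w$ is prime and has a label that is not inner, then $S+w$ is embedded.*

*Proof.* For $v\in S$, all edges of the graph $H_v$ for $S+w$ contain $w$. By Lemma A.2, it is edgeless or a spanning star. Varying $v$ shows that no label $\langle w,a,b\rangle$ is inner.

Each set $\{w,a,b,d\}$ thus has exactly one inner label. It is therefore tetrahedral, with exactly one vertex outside $Q$. This vertex is the same for two sets sharing a triple $\{w,a,b\}$, and hence for all. Call it $r_w$. Then $\langle w,a,b\rangle$ consists of $r_w$ and an arc $f(ab)$ within $Q$, and $f(ba)$ is the reverse arc. By (2), the arcs $f(ab),f(bd),f(da)$ form a directed 3-cycle.

The rest follows Whitney's (1932) argument for line graphs. For fixed $a$, there are at least three arcs $f(ab)$, on distinct edges, and any two share their tail or their head. Three such arcs cannot lie on the edges of a 3-cycle, by parity. So they all share a vertex $r_a$, which is always the tail or always the head. The arcs $f(ab),f(bd),f(da)$ have no common vertex, so $r_a\ne r_b$, and $f(ab)$ joins $r_a$ and $r_b$. Since $f(ba)$ reverses $f(ab)$, the alternative between tail and head is the same for all $a$. Thus $\langle w,a,b\rangle=\varepsilon[r_w,r_a,r_b]$ with a common sign, and (2) gives the other labels. □

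**Lemma A.4.** *Let $S$ be embedded, $|S|\ge5$ and $w\notin S$. There is $r_w\in A^+$ with $\langle w,a,b\rangle=\varepsilon[r_w,r_a,r_b]$ for all $a,b\in S$ with $r_w\notin\{r_a,r_b\}$.*

*Proof.* Take five elements of $S$, and suppose that all ten sets $\{w,a,b,d\}$ on them are paired. Up to sign, each of the ten distinct labels $\langle a,b,d\rangle$ then equals one of the ten labels $\langle w,a,b\rangle$. The latter are thus distinct up to sign and cannot cancel, a contradiction.

So some $\{w,a,b,d\}$ is tetrahedral. Let $r_w$ be the fourth vertex of its tetrahedron, $S_0=\{u\in S\mid r_u\ne r_w\}$ and $Q=r(S_0)$. The set $S_0$ is embedded, hence prime. For each $u\in S_0$, one of the pairs $ab,bd,da$ avoids $u$, and its label with $w$ is not inner. So $w$ is not a twin, and $S_0+w$ is prime. Lemma A.3 and the uniqueness of embeddings give the claim. □

We use two published results.

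- If the edges of a complete graph carry at least three colors and no 3-cycle has three colors, then one of these colors forms a disconnected spanning subgraph (Gallai, 1967).
- If $B^+$ and $S\ni\infty$ are prime and $|B^+\setminus S|\ge2$, then $S+w+w'$ is prime for some distinct $w,w'\notin S$ (Ehrenfeucht & Rozenberg, 1990, applied to the array $(\sigma_{ab})$).

*Proof of Theorem 4.3.* Substitutions of elementary maps are affine. For the converse, we use induction on $|B|$. For $|B|\le2$, the map is a switch. If the array has a module $M$ with $1<|M|<|B|$, then $\sigma$ is a substitution of affine maps on smaller sets. So let $B^+$ be prime.

*Case 1: No tetrahedral set contains $\infty$.* Color each pair $ab$ in $B$ by $\sigma_{ab}$ up to sign. No 3-cycle has three colors. If $ab$ is an edge in a component of one color and $d$ is outside this component, then $\sigma_{bd}$ and $\sigma_{da}$ must cancel. So the component is a module. By primality and Gallai's theorem, there are at most two colors, say $\pm f$ and $\pm g$.

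With one color, $\sigma=fy$ for an order $y$. With two, $\sigma=f\alpha+g\beta$ for some $\alpha,\beta\in E_B$. Both $f=g$ and $f=-g$ occur on $X_A$, so $\alpha\pm\beta\in X_B$. In either case, $\sigma$ is a switch.

*Case 2: Some tetrahedral set contains $\infty$.* Call a set *small* if all its labels are inner for some $Q$ with $|Q|=4$. Tetrahedral sets are prime and small. Let $S$ be maximal among the prime sets containing $\infty$ that are small or embedded. If $S$ is not small, then $|S|\ge5$.

Suppose $S\ne B^+$. No set $S+w$ is prime, as it would be small or embedded by Lemmas A.3 and A.4. In particular, $|B^+\setminus S|\ge2$. Hence some $S'=S+w+w'$ is prime, where $w,w'$ are twins of $u,u'\in S$. We have $u\ne u'$, since otherwise $\{u,w,w'\}$ is a split of $S'$. Choose $v\in S-u-u'$.

If $S$ is small, the only possible edges of $H_v$ for $S'$ are $uw$, $u'w'$ and $ww'$. A fourth element of $S$ is isolated, so $H_v$ is edgeless by Lemma A.2. By (2), $S'$ is small, contradicting maximality.

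Otherwise, $S-u+w$ is embedded with $w\mapsto r_u$. Apply Lemma A.4 to this set and $w'$. Two elements $a,b\in S-u-u'$ satisfy $r_{w'}\notin\{r_a,r_b\}$. Then $\langle w',a,b\rangle=\langle u',a,b\rangle$ yields $r_{w'}=r_{u'}$. Consequently,
$$\langle w',w,v\rangle=\varepsilon[r_{u'},r_u,r_v]=\langle w',u,v\rangle.$$
So $\{u,w\}$ is a split of $S'$, contradicting primality.

Thus $S=B^+$. If $S$ is embedded, $\sigma$ is a reading map. If $S$ is small, $\sigma(x)$ depends only on the cyclic order of $Q$, and $\sigma(-x)=-\sigma(x)$. The six cyclic orders of $Q$ form three opposite pairs, so $\sigma$ is a four-point map. □

### A.3. Faces, Retractions and Candidates

*Proof of Lemma 5.2.* The triangles with $t(z_P)=1$ are $[\infty,a,b]$ with $a<_Pb$, and $[a,b,d]$ with $a<_Pb$ and $d$ either above $b$ or incomparable to both. Hence $F(P)$ consists of the $x\in\Lambda_A$ that equal $1$ on $P$ and are constant on the classes of Fact 3.4. Any such $x$ has the stated form.

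Conversely, let $x$ have this form. For a triangle $t$, let $N$ be the lowest node containing at least two of its vertices. There are two possibilities:

(i) $t=[o,a,b]$ with $o\notin N$, $a\in M_i$, $b\in M_j$. Then $t(x)=x^N_{ij}$.

(ii) The vertices lie in three children of $N$. Then $t(x)=x^N_{ij}+x^N_{jl}+x^N_{li}$.

In both cases, $t(x)\le1$. □

*Proof of Lemma 5.4.* The stated maps are retractions, by Lemmas 3.1 and 5.2 and by (i). At a prime node, one may take $t=[\infty,a,b]$ for a pair on which $w=1$. So retractions exist.

By Lemma 5.2, any retraction $\rho$ is a substitution with the outer maps $x\mapsto(\rho x)^N$. At a prime node, $\theta_N\circ\rho$ is non-constant and therefore a triangle, by Lemma 3.1.

At a parallel node, each coordinate is a triangle $t_{ij}$ that equals $x^N_{ij}$ on $F(P)$. The vector $x^N$ ranges over a full-dimensional set, independently of the other nodes. By (i) and (ii), $t_{ij}=[o,a,b]$ with $o\notin N$, $a\in M_i$ and $b\in M_j$. This settles $k=2$. For distinct $i,j,l$, the sum $t_{ij}+t_{jl}+t_{li}$ lies in $\mathcal T$. Its three arcs between different children cannot cancel, so all arcs between $N$ and its complement do. Hence $t_{ij}$ and $t_{jl}$ use the same element of $M_j$ and the same element outside $N$. This defines $r$. □

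*Proof of Lemma 7.3.* By Theorem 5.5, some convex combination $\rho$ of retractions onto $F(P)$ is a certificate. By Lemma 6.2, it suffices to show that $\pi\rho'\in\Sigma$ for each retraction $\rho'$.

The minimizers of $\varphi$ on $\Lambda_A$ lie in $F(P)$ and form a product over the nodes of $P$. Thus, $p$ has $|\theta_N|<1$ at tied nodes and the cheaper value $\pm1$ at untied prime nodes. Call series nodes and untied prime nodes *ordered*.

At an ordered node, the outer map of $\pi\rho'$ is the constant order $p^N$. It arises by applying Rule 1 repeatedly to unions of consecutive children. At a parallel node, Rule 2 applies by Lemma 5.4. At a tied node, rounding $p^N$ towards zero gives the prime quotient $z$ of $z_P$. So $p^N$ is prime, and $N$ is a prime node of $p$ with the same children, by Fact 3.3. Rule 3 applies.

It remains to show that all sets involved lie in $\mathcal M$. They are modules of $p$, by Lemma 5.2. A module outside $\mathcal M$ is a union of at least two, but not all, children of a parallel node of $p$. In particular, it is disconnected in the graph of nonzero entries of $p$.

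The root, the singletons, and the tied nodes with their children are nodes of $p$. Unions of two or more consecutive children of an ordered node are connected, and so lie in $\mathcal M$. This covers all children of parallel nodes, as these children are never parallel.

Finally, let $M\notin\mathcal M$ be a child of an ordered node $N$, and let $U\supsetneq M$ be the corresponding parallel node of $p$. The module $N$ is connected and meets two children of $U$, so $N\not\subseteq U$. Hence $U\subseteq N$. The entries of $p$ between $M$ and $U\setminus M$ are then $0$, because $U$ is parallel, and $\pm1$, because $N$ is ordered. This is a contradiction. □
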